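\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\ts}{\textstyle}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{\mathbf{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The Photon Cost of Interferometric Lensless Imaging:\\[1mm]
\LARGE A Nearly Tight Trade-off between Cores and Light for Sparse On-Grid Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
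\maketitle

\begin{abstract}
A lensless endoscope with $Q$ fiber cores can sense about $Q^2$ image frequencies. We determine how much light it needs. Consider images made of at most $K$ point emitters on an $N$-pixel grid, with total flux at most one, observed under Poisson noise. Set $T_\star=\max(K,K^3/Q^2)$. We prove that a small worst-case $\ell_1$ error $\epsilon$ requires at least of order $T_\star/\epsilon^2$ detected photons, for every optical system with $Q$ modes, every adaptive choice of illuminations and every estimator. Conversely, in the far field and for $Q\geq \sqrt K\,N^{o(1)}$, one explicit core layout attains this bound on all such images up to a factor $N^{o(1)}$. It uses $KN^{o(1)}$ fixed patterns and a linear program. For images without sparsity, we obtain the minimax squared error with its exact constant: it is $(1+o(1))N^2/(Q^2T)$ for $T\gg N^3/Q^2$ photons and $\sqrt{N\log N}\ll Q\leq N$. We also show that the layouts assumed in existing guarantees, whose visibilities are on-grid and distinct, need of order $K^2$ photons for large $K\leq N/16$, even with feedback and however many cores they have. Finally, under $d$-photon excitation the sparse trade-off holds with $Q^d$ in place of $Q$, with non-explicit layouts.
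\end{abstract}

\section{Introduction}

Lensless imaging with a multicore fiber (MCF) lights a sample with the interference pattern of $Q$ cores and collects the resulting fluorescence on a single detector. A spatial light modulator sets the amplitude of each core. The pattern can be a moving spot, in \emph{raster scanning}, or a random \emph{speckle}~\cite{Guerit}.

Leblanc, Hofer, Sivankutty, Rigneault and Jacques~\cite{Leblanc} showed that each measurement is a symmetric rank-one projection (SROP) of a $Q\times Q$ \emph{interferometric matrix}. The entries of this matrix are the Fourier coefficients of the image at the differences of the core positions, called \emph{visibilities}. Assuming that the visibilities are distinct and satisfy a restricted isometry property (RIP), they proved that $\cl O(K\log N)$ speckles determine every $K$-sparse image of $N$ pixels.

This result counts patterns. A fluorescent sample, however, emits a limited number of photons before it bleaches. Limiting bleaching is a stated motivation for compressive endoscopy~\cite{Guerit}, and the experiments of~\cite{Leblanc} were run in transmission partly to reduce Poisson noise. We therefore ask how many photons a $Q$-core fiber must detect to image $K$ emitters, and which layout and illumination reach this minimum.

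For emitters on a grid and $Q\geq\sqrt K N^{o(1)}$, we show that the answer at small fixed accuracy is, up to a factor $N^{o(1)}$,
\begin{equation}\label{eq:Tstar}
T_\star=T_\star(K,Q):=\max\big(K,\ K^3/Q^2\big).
\end{equation}
The cost thus falls from $K^2$ photons with about $\sqrt K$ cores to $K$ photons with $K$ cores. The latter is the cost for an ideal microscope that addresses all $N$ pixels separately. With distinct on-grid visibilities, the cost remains at least of order $K^2$ as cores are added.

\subsection{Related works}

The SROP analysis of~\cite{Leblanc} was extended to radio interferometry in~\cite{LWJ}. H\"ugel, Rauhut and Strohmer~\cite{HRS} recover a fixed $K$-sparse scene from $\cl O(\sqrt K\log N)$ random antennas. These guarantees concern additive noise and do not account for a photon budget.

Photon noise in sparse apertures is a classical subject in astronomy. Fienup~\cite{Fienup} derived from the modulation transfer function that integration time grows as the inverse cube of the fill factor. Equivalently, the detected photon count grows as its inverse square. Prasad and Kulkarni~\cite{PK} compared beam combiners, and Zmuidzinas~\cite{Zmuidzinas} used numerical Cram\'er--Rao bounds to argue for compact beam patterns. The ``crowding limit'' of about $Q^2$ sources is discussed in~\cite{Lardiere}. We know of no earlier result that optimizes jointly over layouts, adaptive illuminations and estimators for sparse scenes.

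Poisson compressive sensing was analyzed in~\cite{Raginsky,Jiang}. In particular, Jiang, Raskutti and Willett~\cite{Jiang} found the high-flux minimax squared error $K\log N/T$ for non-adaptive bounded masks with an RIP. Expander masks are studied in~\cite{RaginskyExp}, and positive multiplexing is compared with point scanning in~\cite{Scotte}. In these works the masks are not constrained to be intensities of fields in a $Q$-dimensional space. This constraint is the source of the term $K^3/Q^2$.

Our proofs use several known ideas. The general lower bound combines the van Trees inequality~\cite{GillLevit} with a trace constraint on rank-one measurements, in the spirit of the Gill--Massar inequality of quantum tomography~\cite{GillMassar}. The leave-one-out treatment of feedback follows~\cite{ACD}. Our layout combines aliasing modulo primes~\cite{Iwen} with nested arrays~\cite{Pal}. Its deterministic version adapts the extractor and condenser constructions of~\cite{Trevisan,RRV,TUZ} to Chinese remaindering. Condensers were used for Walsh--Hadamard sampling in~\cite{CI}.

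\subsection{Contributions}

The following results concern nonnegative on-grid images under Poisson noise. The upper bounds assume a calibrated far-field system.

\noindent\textbf{A limit for all imagers}: Any system with $Q$ modes needs $T_\star/(320\epsilon)^2$ photons to reach a worst-case $\ell_1$ error $\epsilon<1/640$, even with feedback (Thm.~\ref{thm:lower}).

\noindent\textbf{A nearly optimal fiber}: If $Q\geq\sqrt KN^{o(1)}$, an explicit union of periodic sub-arrays meets this limit within a factor $N^{o(1)}$ on all $K$-sparse images. For any fixed image, a random layout loses only $\cl O(\log^6N)$ with high probability (Thm.~\ref{thm:upper}). Without sparsity, at high flux and for $\sqrt{N\log N}\ll Q\leq N$, the lower bound on the squared error is attained with its exact constant (Thm.~\ref{thm:dense}).

\noindent\textbf{The price of distinct visibilities}: For large $K\leq N/16$, every layout satisfying \cite[Assumption~3]{Leblanc} needs of order $K^2$ photons (Thm.~\ref{thm:contrast}). If it also has the RIP, random speckles are optimal for that layout up to a factor $\cl O(\log N)$ (Prop.~\ref{prop:speckle}).

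\noindent\textbf{Multiphoton excitation}: For excitation of fixed order $d$, the sparse trade-off holds with $Q^d$ in place of $Q$, with non-explicit layouts (Thm.~\ref{thm:multi}).

\textbf{Notations and conventions:} Vectors and matrices are in bold. We write $e(t):=e^{2\pi\mathrm it}$, $[n]:=\{1,\dots,n\}$ and $\bb Z_n:=\bb Z/n\bb Z$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The restriction of $\bs v$ to a set $\cl S$ is $\bs v_{\cl S}$, and $\bs f_K$ keeps $K$ largest entries of $\bs f$. The Poisson law of mean $\lambda$ is $\cl P(\lambda)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Photon-limited MCF imaging}

\subsection{Sensing model description}

Let $\cl G:=\{0,\dots,N_1-1\}^2$ be a grid of $N=N_1^2\geq16$ pixels. A \emph{$Q$-mode imager} is a family of arbitrary fields $E_1,\dots,E_Q:\cl G\to\bb C$. The sketching vector $\bs\alpha\in\bb C^Q$ produces the pattern
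\[
\ts S(\bs x;\bs\alpha):=\big|\sum_{q=1}^Q\alpha_qE_q(\bs x)\big|^2 .
\]
This is the generalized model of~\cite[Sec.~II-C]{Leblanc}. It includes vignetting, multimode fibers and any fixed linear optics placed after the fiber. Exposure time and collection efficiency are absorbed in $\|\bs\alpha\|$.

An \emph{MCF} is the far-field case
\[
E_q(\bs x)=e(\bs p_q^\top\bs x),\qquad \bs p_q\in[0,1)^2 .
\]
The core positions $\bs p_q$ are normalized so that the pixel pitch is the diffraction limit of the aperture. The MCF is \emph{on-grid} if the $\bs p_q$ are distinct points of $N_1^{-1}\bb Z^2$.

\subsection{Working assumptions}

\begin{assumption}[On-grid emitters]\label{h:image}
The image is a vector $\bs f\in\bb R_+^{\cl G}$ with $\|\bs f\|_1\leq1$. For $1\leq K\leq N$, the class $\cl F_K$ consists of the images with at most $K$ nonzero entries.
\end{assumption}

\begin{assumption}[Photon counting]\label{h:poisson}
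A \emph{protocol} makes a finite number $M$ of exposures. The vector $\bs\alpha_m$ is a measurable function of the previous counts and of an independent random seed. Given these,
\[
\ts y_m\sim\cl P(\lambda_m),\qquad \lambda_m:=\sum_{\bs x}S(\bs x;\bs\alpha_m)f_{\bs x}.
\]
The protocol outputs an estimate $\tilde{\bs f}$ computed from the counts and the seed.
\end{assumption}

A protocol has \emph{budget} $T>0$ on $\cl F_K$ if $\E\sum_my_m\leq T$ for every $\bs f\in\cl F_K$. Its worst-case errors are
\[
R_1:=\sup_{\bs f\in\cl F_K}\E\|\tilde{\bs f}-\bs f\|_1,\quad
R_2:=\sup_{\bs f\in\cl F_K}\E\|\tilde{\bs f}-\bs f\|^2 .
\]

\subsection{Rationale and limitations of the assumptions}

The budget is proportional to the total excitation of the fluorophores. Light sent on empty pixels is free, which makes the lower bounds stronger. Our one-photon protocols do not exploit this freedom, since they also satisfy $\sum_m\|\bs\alpha_m\|^2\leq T$.

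For on-grid MCFs, the model is the discrete Fourier model of~\cite[Sec.~IV]{Leblanc}, with visibilities read modulo the grid. Our layouts for sparse images have off-grid cores. For them, Assumption~\ref{h:image} must be read literally, as point emitters located at the pixel centers. The upper bounds also neglect background light and calibration errors. They identify scaling laws, and their overhead factors are too large to predict a gain at present fiber sizes.

\section{A limit for all imagers}

\begin{theorem}[Photon lower bound]\label{thm:lower}
For every $Q$-mode imager and every protocol with budget $T$ on $\cl F_K$,
\begin{equation}\label{eq:lower1}
R_1\geq\tfrac1{320}\min\big(\tfrac12,\sqrt{T_\star/T}\big).
\end{equation}
Moreover, for all $0<\delta<1$,
\begin{equation}\label{eq:lower2}
R_2\geq\frac1{K(1+\delta)^4}\Big(\frac{\sqrt{T/T_\star}}{1-\delta}+\frac\pi{\delta^2}\Big)^{-2}.
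\end{equation}
If $K\geq2Q^2$, then $R_1\geq1/120$ for every $T$.
\end{theorem}

The proof, in App.~\ref{app:lower}, bounds the average error under a prior that does not depend on the imager. It therefore also covers randomly drawn imagers that respect the budget for each draw.

The exponent has a simple interpretation. When $K>Q$, a $Q$-dimensional space of fields can direct only about a fraction $Q/K$ of the excitation to a typical emitter. The rest acts as background, and the variance grows by $(K/Q)^2$. Some combinations of emitters can be measured much more accurately than this, so the proof controls the determinant of the information matrix.

\section{Image reconstruction near the limit}

\subsection{Raster scanning}

Let $\cl Z$ be the group $\bb Z_n$ or $\bb Z_{N_1}^2$, with characters $\chi_t(u)=e(tu/n)$ or $e(t^\top u/N_1)$, for $t\in\cl Z$. Given a map $h:\cl G\to\cl Z$, the \emph{folded image} $\bs\Pi\bs f\in\bb R^{\cl Z}$ has entries $(\bs\Pi\bs f)_u:=\sum_{h(\bs x)=u}f_{\bs x}$. For $\Gamma\subset\cl Z$, the multiplicity of the visibility $s$ is
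\[
r_\Gamma(s):=|\{(t,t')\in\Gamma^2:t-t'=s\}| .
\]
The next lemma is the usual transfer function computation. It is proved in App.~\ref{app:raster}, together with Thm.~\ref{thm:dense} and Lemma~\ref{lem:ruler}.

\begin{lemma}[Scanning and deconvolution]\label{lem:raster}
Suppose that the imager contains the fields $\chi_t\circ h$ for $t\in\Gamma$, and that $r_\Gamma>0$ on $\cl Z$. For each $u\in\cl Z$, light only these fields, with
\[
\alpha_t=\big(T_0/(|\cl Z|\,r_\Gamma(0))\big)^{1/2}\chi_t(-u).
\]
This scan detects $T_0\|\bs f\|_1$ photons on average. It yields a real linear estimate $\tilde{\bs g}$ with
\[
\E\|\tilde{\bs g}-\bs\Pi\bs f\|^2\leq T_0^{-1}\max_s\big(r_\Gamma(0)/r_\Gamma(s)\big)^2 .
\]
\end{lemma}

Without sparsity, this scan meets~\eqref{eq:lower2} asymptotically.

\begin{theorem}[Exact constant for dense images]\label{thm:dense}
Let $N\to\infty$ with $Q\leq N$, $Q^2/(N\log N)\to\infty$ and $TQ^2/N^3\to\infty$. The infimum of $R_2$ on $\cl F_N$, over all $Q$-mode imagers and all protocols with budget $T$, equals
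\[
(1+o(1))\,\frac{N^2}{Q^2T}.
\]
This value is attained by raster scanning with an on-grid MCF.
\end{theorem}

Here $Q/N$ is the fill factor. In this regime, no choice of optics, feedback or estimator improves the scaling found in~\cite{Fienup}.

\subsection{Folded raster scanning}\label{sec:folded}

The scan above costs about $N^3/Q^2$ photons at fixed $\ell_1$ accuracy. To replace $N$ by $K$, we place the cores on coarse lattices. Their grating lobes fold the image onto a number of cells close to $K$.

Call a prime $\wp\equiv1\pmod4$ \emph{admissible}, and fix $\iota_\wp$ with $\iota_\wp^2\equiv-1\pmod\wp$. A \emph{modulus} $n$ is a product of distinct admissible primes. Choose $\iota_n\equiv\iota_\wp\pmod\wp$ for all $\wp\mid n$, and set
\[
h_n(\bs x):=x_1+\iota_nx_2\bmod n .
\]
Let $\bs\Pi_n$ be the associated folding. By the Chinese remainder theorem, knowing $h_n(\bs x)$ is the same as knowing $h_\wp(\bs x)$ for all $\wp\mid n$. The field $\chi_t\circ h_n$ is emitted by a core at
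\begin{equation}\label{eq:cores}
\bs p=(t,\iota_nt)/n\bmod1 .
\end{equation}

\begin{lemma}[Periodic nested sub-array]\label{lem:ruler}
Let $n\geq2$, $Q_0\geq9\sqrt n$ and $a:=\lceil3n/Q_0\rceil$. Let $\Gamma\subset\bb Z_n$ consist of the integers in $[0,n)$ whose residue modulo $a^2$ is smaller than $a$ or divisible by $a$. Then $|\Gamma|\leq Q_0$ and
\[
\max_s r_\Gamma(0)/r_\Gamma(s)\leq48\max(1,n/Q_0).
\]
\end{lemma}

Given moduli $n_1,\dots,n_D>1$, \emph{folded raster scanning} is the following scheme. The fiber is the union of $D$ sub-arrays. The $j$-th is given by~\eqref{eq:cores} and Lemma~\ref{lem:ruler}, with $n=n_j$ and $Q_0=Q/D$. Each sub-array is scanned alone with $T_0=T/D$, which gives an estimate $\tilde{\bs g}_j$ of $\bs\Pi_{n_j}\bs f$. The image estimate solves the linear program
\begin{equation}\label{eq:LP}
\ts\tilde{\bs f}\in\argmin_{\bs g\geq0}\ \sum_{j=1}^D\|\bs\Pi_{n_j}\bs g-\tilde{\bs g}_j\|_1 .
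\end{equation}

The cores can be kept at distance at least $1/Q$ from each other. Two cores of one sub-array differ by $(t,t')/n$ with $n\mid t^2+t'^2$, so they are $n^{-1/2}\geq1/Q$ apart. Translating a sub-array modulo~1 does not change its patterns. When the sub-arrays are added one by one, the forbidden translations have area at most $(Q^2/4)\,\pi/Q^2<1$.

\subsection{Reconstruction analysis}

We say that the moduli \emph{$\kappa$-separate} a set $\cl S\subset\cl G$, with $\kappa\geq1$, if
\begin{equation}\label{eq:sep}
\ts\|\bs v_{\cl S}\|_1\leq\frac\kappa D\sum_{j=1}^D\|\bs\Pi_{n_j}\bs v\|_1+\frac14\|\bs v\|_1,\quad\forall\bs v\in\bb R^{\cl G}.
\end{equation}
Set $\bar n:=\max(K,n_1,\dots,n_D)$. For a large absolute constant $C$, define the overheads
\begin{align*}
A_{\rm ran}&:=C\log^2N,\\
A_{\rm det}&:=\exp\!\big(C(\log K)^{\frac34}(\log\log N)^{\frac12}+C(\log\log N)^2\big).
\end{align*}
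We have $A_{\rm det}=N^{o(1)}$ uniformly in $K\leq N$. The following result is proved in App.~\ref{app:sep}.

\begin{proposition}[Separating moduli]\label{prop:sep}
Let $1\leq K\leq N$.

\emph{(i)} There is a list of moduli, computable deterministically in time polynomial in $N$, that $\kappa$-separates every set of at most $K$ pixels and satisfies $70\kappa D\bar n/K\leq A_{\rm det}$.

\emph{(ii)} There is a random list of moduli with $70D\bar n/K\leq A_{\rm ran}$ that $1$-separates any given set of at most $K$ pixels with probability at least $1-1/N$.
\end{proposition}

\begin{theorem}[A nearly optimal fiber]\label{thm:upper}
Let $A=A_{\rm det}$ and $Q\geq A\sqrt K$. Folded raster scanning with the moduli of Prop.~\ref{prop:sep}(i) uses at most $Q$ cores and at most $AK$ non-adaptive patterns. For every $T>0$, it has budget $T$ and satisfies
\begin{equation}\label{eq:upper}
\E\|\tilde{\bs f}-\bs f\|_1\leq4\|\bs f-\bs f_K\|_1+\sqrt{A^3\,T_\star/T}
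\end{equation}
for all $\bs f\in\cl F_N$.

With the moduli of Prop.~\ref{prop:sep}(ii), the same holds with $A=A_{\rm ran}$ for each fixed $\bs f$, with probability at least $1-1/N$ over the layout.
\end{theorem}

\begin{proof}
Let $G:=D\bar n/K$, so that $70\kappa G\leq A$. There are at most $D\bar n\leq AK$ patterns. Since $Q\geq9G\sqrt K\geq9D\sqrt{\bar n}$, Lemma~\ref{lem:ruler} applies. Put $\zeta:=\frac1D\sum_j\|\tilde{\bs g}_j-\bs\Pi_{n_j}\bs f\|_1$. Lemma~\ref{lem:raster} and the Cauchy--Schwarz inequality give
\[
\E\zeta\leq48\max(1,D\bar n/Q)\sqrt{D\bar n/T}\leq48\sqrt{G^3T_\star/T}.
\]

Let $\bs v:=\tilde{\bs f}-\bs f$, and let $\cl S$ be the support of $\bs f_K$. Optimality in~\eqref{eq:LP} implies $\frac1D\sum_j\|\bs\Pi_{n_j}\bs v\|_1\leq2\zeta$. Folding preserves sums, so $\sum_{\bs x}v_{\bs x}\leq2\zeta$. Since $\tilde{\bs f}\geq0$, the negative part $\bs v_-$ is at most $\bs f$ entrywise. Using~\eqref{eq:sep},
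\begin{align*}
\|\bs v\|_1&\ts=\sum_{\bs x}v_{\bs x}+2\|\bs v_-\|_1\\
&\leq2\zeta+2\|\bs v_{\cl S}\|_1+2\|\bs f-\bs f_K\|_1\\
&\leq(2+4\kappa)\zeta+\tfrac12\|\bs v\|_1+2\|\bs f-\bs f_K\|_1 .
\end{align*}
Hence $\|\bs v\|_1\leq4\|\bs f-\bs f_K\|_1+12\kappa\zeta$. We conclude with $(576\kappa)^2G^3\leq(70\kappa G)^3\leq A^3$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the announced trade-off.

\begin{corollary}[Cores versus photons]\label{cor:law}
Let $0<\epsilon<1/640$ and $Q\geq A_{\rm det}\sqrt K$. Let $T_{\min}$ be the infimum of the budgets that allow $R_1\leq\epsilon$ on $\cl F_K$, either over all $Q$-mode imagers or over all MCFs with at most $Q$ cores. Then
\[
320^{-2}\,T_\star/\epsilon^2\ \leq\ T_{\min}\ \leq\ A_{\rm det}^3\,T_\star/\epsilon^2 .
\]
In particular, if $K\to\infty$, $N=K^{\cl O(1)}$ and $Q=K^{\beta+o(1)}$ with $\beta>1/2$, then $T_{\min}=\epsilon^{-2}K^{\max(1,\,3-2\beta)+o(1)}$.
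\end{corollary}

\section{The price of distinct visibilities}

The layouts above can repeat each visibility many times, whereas \cite[Assumption~3]{Leblanc} requires distinct on-grid visibilities. We now quantify the cost of that requirement.

An imager has \emph{contrast at most} $\mu\geq1$ if, for $\bs X$ uniform on $\cl G$,
\begin{equation}\label{eq:contrast}
\Var S(\bs X;\bs\alpha)\leq\mu\,\big(\E S(\bs X;\bs\alpha)\big)^2,\quad\forall\bs\alpha\in\bb C^Q .
\end{equation}
Consider an on-grid MCF with cores $\Gamma/N_1$ and $r_\Gamma(s)\leq\mu$ for all $s\neq0$ in $\bb Z_{N_1}^2$. Then $\E S=\|\bs\alpha\|^2$, and the Parseval and Cauchy--Schwarz relations give
\[
\ts\Var S=\sum_{s\neq0}\big|\sum_{t-t'=s}\alpha_t\bar\alpha_{t'}\big|^2\leq\mu\|\bs\alpha\|^4 .
\]
In particular, distinct on-grid visibilities give $\mu=1$.

\begin{theorem}[Low contrast costs photons]\label{thm:contrast}
Consider an imager with contrast at most $\mu$, and let $C\mu\leq K\leq N/16$. Every protocol with budget $T$ and $R_1\leq1/2$ on $\cl F_K$ satisfies
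\[
T\geq cK^2/\mu^2 .
\]
If, in addition, the imager is an on-grid MCF and $K\geq CQ\log(2Q)$, then $T\geq cK^2/\mu$.
\end{theorem}

The proof is in App.~\ref{app:contrast}. The main difficulty is that feedback can search for patterns that are dark on most emitters. Such patterns cost almost nothing and are very informative. We show that they cannot be found within the budget.

For $Q=K$ and $16K\leq N=K^{\cl O(1)}$, distinct visibilities thus cost a factor $K^{1-o(1)}$ more light than folded raster scanning. In the regime of the second statement, an on-grid fiber that works with budget $BT_\star$ must repeat some visibility at least $cQ^2/(BK)$ times.

For the fibers considered in~\cite{Leblanc}, speckles nearly attain the first bound.

\begin{proposition}[Speckle illumination]\label{prop:speckle}
Suppose that an MCF with $Q\geq2$ satisfies the lower RIP inequality
\[
\ts\sum_{j\neq k}\big|\sum_{\bs x}v_{\bs x}\,e((\bs p_j-\bs p_k)^\top\bs x)\big|^2\geq\frac12Q(Q-1)\|\bs v\|^2
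\]
for all real $2K$-sparse $\bs v$. From $\lfloor T\rfloor$ independent unit-energy speckles with uniform random phases, some estimator achieves $R_1\leq CK\sqrt{\log N/T}$ on $\cl F_K$, with budget $T$.
\end{proposition}

This is proved in App.~\ref{app:speckle}. Under the visibility and RIP assumptions of~\cite{Leblanc}, and for $C\leq K\leq N/16$, the photon cost of reaching $R_1\leq1/2$ therefore lies between $cK^2$ and $CK^2\log N$. A gain larger than logarithmic requires a different fiber.

\section{Multiphoton excitation}

Under $d$-photon excitation, $S$ is replaced by $S^d$ in Assumption~\ref{h:poisson}. The next result is proved in App.~\ref{app:multi}.

\begin{theorem}\label{thm:multi}
Fix an integer $d\geq1$. Under $d$-photon excitation, Thm.~\ref{thm:lower} holds with $Q^d$ in place of $Q$.

Conversely, let $A:=A_{\rm det}^{C_d}$, where $C_d$ depends only on $d$. If $Q^d\geq A\sqrt K$, there is an MCF with at most $Q$ cores that satisfies~\eqref{eq:upper} with $T_\star=\max(K,K^3/Q^{2d})$, for every budget $T$ and all $\bs f\in\cl F_N$. It uses at most $AK$ non-adaptive patterns.
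\end{theorem}

With two-photon excitation, $\sqrt KN^{o(1)}$ cores thus suffice to image $K$ emitters at fixed accuracy from $KN^{o(1)}$ detected photons.

\section{Conclusion and Perspectives}

For sparse on-grid images and $Q\geq\sqrt KN^{o(1)}$, the photon cost of $Q$-core lensless imaging is $\max(K,K^3/Q^2)$ up to a factor $N^{o(1)}$. Feedback and arbitrary linear optics cannot change this law. It is attained by scanning aliased copies of the image with periodic sub-arrays.

Several questions remain. We do not know whether one fixed layout can reach a polylogarithmic overhead on all images, or how to treat emitters off the grid. Theorem~\ref{thm:contrast} applies to the Fermat spiral used in the experiments of~\cite{Leblanc} through its contrast, which we have not estimated. Finally, the benefit of folded layouts at realistic sizes and with background light must be assessed numerically and experimentally.

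\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The prior.} Fix $K$ pixels and identify them with $[K]$. On these pixels set
\[
f_x:=\frac{1+\theta_x}{(1+\delta)K},
\]
and set $\bs f=0$ elsewhere. The $\theta_x$ are independent with density $\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Then $\bs f\in\cl F_K$. Let $\tilde\theta_x$ be $(1+\delta)K\tilde f_x-1$ clipped to $[-\delta,\delta]$. Since $|\tilde\theta_x-\theta_x|\leq2\delta$,
\begin{equation}\label{eq:transfer}
\|\tilde{\bs f}-\bs f\|^2\geq\frac{\|\tilde{\bs\theta}-\bs\theta\|^2}{(1+\delta)^2K^2},\quad
\|\tilde{\bs f}-\bs f\|_1\geq\frac{\|\tilde{\bs\theta}-\bs\theta\|^2}{2\delta(1+\delta)K}.
\end{equation}

\emph{The information matrix.} Let $\cl U\subset\bb C^K$ be the span of the fields restricted to $[K]$. Its dimension is at most $\bar Q:=\min(Q,K)$, and $T_\star=K^3/\bar Q^2$. Exposures whose field vanishes on $[K]$ give no photons and are omitted from the sums below. For the others, let $\bs u_m\in\cl U$ be the field normalized to unit norm, and put $\bs s_m:=(|u_{m,x}|^2)_x$. Then
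\[
\lambda_m=\lambda_m^0\,(1+\bs s_m^\top\bs\theta)\geq(1-\delta)\lambda_m^0,
\]
where $\lambda_m^0$ depends only on $\bs\alpha_m$. The score of the likelihood is $\sum_m(y_m/\lambda_m-1)\lambda_m^0\bs s_m$. Given $\bs\theta$, this is a sum of martingale differences. Its covariance, averaged over the prior, is
\[
\ts\bs F=\E\sum_m\frac{(\lambda_m^0)^2}{\lambda_m}\bs s_m\bs s_m^\top ,
\]
and the budget implies
\[
\ts W:=\E\sum_m(\lambda_m^0)^2/\lambda_m\leq T/(1-\delta)^2 .
\]

Let $\bs\psi$ be the sum of the scores of the likelihood and of the prior. It is square integrable, with
\[
\bs H:=\E\bs\psi\bs\psi^\top=\bs F+(\pi/\delta)^2\Id .
\]
For fixed counts and seed, the likelihood is smooth on the cube and the prior vanishes on its boundary. Integration by parts gives $\E(\tilde{\bs\theta}-\bs\theta)\bs\psi^\top=\Id$. Expanding $\E\|\tilde{\bs\theta}-\bs\theta-\bs H^{-1}\bs\psi\|^2\geq0$ yields the van Trees inequality. With the arithmetic-geometric mean (AM-GM) inequality, it reads
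\begin{equation}\label{eq:vt}
\E\|\tilde{\bs\theta}-\bs\theta\|^2\geq\tr\bs H^{-1}\geq K(\det\bs H)^{-1/K}.
\end{equation}

\emph{The determinant.} Let $\bs v_x$ be the orthogonal projection of the $x$-th canonical vector on $\cl U$, and $\ell_x:=\|\bs v_x\|^2$. Then $\sum_x\ell_x\leq\bar Q$. Let $\cl H$ be the real space of Hermitian operators on $\cl U$, with the Frobenius inner product. Define
\[
\ts\bs V:\bb R^K\to\cl H,\qquad\bs V\bs z:=\sum_xz_x\bs v_x\bs v_x^* .
\]
Its $x$-th column has norm $\ell_x$, and $\bs s_m=\bs V^\top(\bs u_m\bs u_m^*)$. Each $\bs u_m\bs u_m^*$ is a unit vector of $\cl H$. Hence $\bs F=\bs V^\top\bs\Sigma\bs V$, where $\bs\Sigma$ is a positive semidefinite operator on $\cl H$ with trace $W$. Thus $\bs H=\bs B^\top\bs B$, where $\bs B$ stacks $\bs\Sigma^{1/2}\bs V$ on top of $(\pi/\delta)\Id$.

For $\eta>0$, let $\bs\Lambda$ be diagonal with entries $(\ell_x+\eta\bar Q/K)^{-1}$. Then
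\begin{align*}
\|\bs B\bs\Lambda\|_*&\leq\|\bs\Sigma^{1/2}\|_F\|\bs V\bs\Lambda\|_F+\tfrac\pi\delta\tr\bs\Lambda\\
&\leq\sqrt{WK}+\pi K^2/(\delta\eta\bar Q).
\end{align*}
Apply AM-GM to the singular values of $\bs B\bs\Lambda$ and to the entries of $\bs\Lambda^{-1}$:
\begin{gather*}
(\det\bs H)^{\frac1{2K}}(\det\bs\Lambda)^{\frac1K}\leq\|\bs B\bs\Lambda\|_*/K,\\
(\det\bs\Lambda)^{-\frac1K}\leq(1+\eta)\bar Q/K .
\end{gather*}
Multiplying these inequalities gives
\begin{equation}\label{eq:det}
(\det\bs H)^{\frac1{2K}}\leq(1+\eta)\Big(\frac{\sqrt{T/T_\star}}{1-\delta}+\frac\pi{\delta\eta}\Big).
\end{equation}

\emph{Conclusion.} Taking $\eta=\delta$ in \eqref{eq:transfer}--\eqref{eq:det} proves~\eqref{eq:lower2}. Next take $\eta=1$ and $\delta=\min(\frac12,\sqrt{T_\star/T})$. The right side of~\eqref{eq:det} is then at most $2(2+\pi)/\delta$. Hence $R_1\geq\delta/(12(2+\pi)^2)\geq\delta/320$, which is~\eqref{eq:lower1}.

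Finally, $\bs F$ has rank at most $\dim\cl H\leq Q^2$. If $K\geq2Q^2$, then $\tr\bs H^{-1}\geq K\delta^2/(2\pi^2)$. The choice $\delta=1/2$ gives $R_1\geq1/(12\pi^2)>1/120$.\qed

\section{Proofs for raster scanning}\label{app:raster}

\begin{proof}[Proof of Lemma~\ref{lem:raster}]
Write $\bs g=\bs\Pi\bs f$ and $r=r_\Gamma$. The counts $y_u$ are independent Poisson variables with means
\[
\frac{T_0}{|\cl Z|\,r(0)}\sum_{u'}g_{u'}\sum_sr(s)\chi_s(u'-u).
\]
These means sum to $T_0\|\bs f\|_1$. By orthogonality of characters, $\sum_uy_u\chi_s(u)$ has mean $T_0\frac{r(s)}{r(0)}\sum_ug_u\chi_s(u)$. Its variance is $T_0\|\bs f\|_1\leq T_0$. Divide by $T_0r(s)/r(0)$ and invert the Fourier transform. The result is real because $r(s)=r(-s)$, and Parseval's identity gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Here $T_\star=N^3/Q^2$ and $T/T_\star\to\infty$. The lower bound is~\eqref{eq:lower2} with $K=N$ and $\delta=(T_\star/T)^{1/8}$.

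For the upper bound, let $\eta\to0$ with $\eta^2Q^2/(N\log N)\to\infty$. Keep each point of $\bb Z_{N_1}^2$ in $\Gamma$ independently with probability $\rho:=(1-\eta)Q/N$. By Chebyshev's inequality, $|\Gamma|\leq Q$ with probability tending to one.

For $s\neq0$, $r_\Gamma(s)=\sum_t1_\Gamma(t)1_\Gamma(t+s)$ has mean $\rho^2N$. Each term shares a variable with at most two others. The sum $\bar\Delta$ of the expected products over ordered overlapping pairs of terms, including the diagonal, is therefore at most $3\rho^2N$. Janson's inequality~\cite[Thm.~2.14]{JLR} bounds the probability of falling $z$ below the mean by $\exp(-z^2/(2\bar\Delta))$. Hence
\[
\bb P\big[r_\Gamma(s)\leq(1-\eta)\rho^2N\big]\leq e^{-\eta^2\rho^2N/6}=o(1/N).
\]
Some $\Gamma$ with $|\Gamma|\leq Q$ thus has $r_\Gamma(0)/r_\Gamma(s)\leq(1-\eta)^{-3}N/Q$ for all $s$. Apply Lemma~\ref{lem:raster} with $h$ the identity.
\end{proof}

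\begin{proof}[Proof of Lemma~\ref{lem:ruler}]
Either $a=1$, or $a\leq6n/Q_0\leq\frac23\sqrt n$. In both cases $2a^2\leq n$, so
\[
|\Gamma|\leq2a\lceil n/a^2\rceil\leq3n/a\leq Q_0 .
\]
By symmetry it suffices to consider $0\leq s\leq n/2$. Choose $0\leq b<a$ with $a\mid b+s$. Every $t\equiv b\pmod{a^2}$ in $[0,n-s)$ satisfies $t,t+s\in\Gamma$. Hence $r_\Gamma(s)\geq\lfloor n/(2a^2)\rfloor\geq n/(4a^2)$, and $r_\Gamma(0)/r_\Gamma(s)\leq12a\leq48\max(1,n/Q_0)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

We use two consequences of the prime number theorem for the progression $1\bmod4$. The $j$-th admissible prime is at most $Cj\log(2j)$. For large $R$, the interval $(R,2R]$ contains at least $cR/\log R$ admissible primes.

Since $\iota_\wp^2\equiv-1$, distinct pixels satisfy
\begin{equation}\label{eq:collide}
h_\wp(\bs x)=h_\wp(\bs x')\ \Longrightarrow\ \wp\ \text{divides}\ \|\bs x-\bs x'\|^2\in[1,2N).
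\end{equation}
Two pixels therefore collide for at most $\log_5(2N)\leq L:=\log_2N$ admissible primes.

For a modulus $n$ and a set $\cl S$, let $\cl C(n,\cl S)$ be the set of pixels $\bs x$ such that $h_n(\bs x)=h_n(\bs x')$ for some $\bs x'\in\cl S\setminus\{\bs x\}$. Then
\begin{equation}\label{eq:isolate}
\|\bs\Pi_n\bs v\|_1\geq\|\bs v_{\cl S}\|_1-\|\bs v_{\cl C(n,\cl S)}\|_1 .
\end{equation}
On a level set of $h_n$ containing exactly one point of $\cl S$, this is the triangle inequality. Every other level set contributes a nonpositive amount to the right side.

\subsection{Random moduli}

Take $R=CKL$. Draw $D=\lceil30\ln N\rceil$ admissible primes independently and uniformly in $(R,2R]$. By~\eqref{eq:collide}, two pixels collide for at most $\log(2N)/\log R$ primes in this interval. For large $C$, each pixel thus lies in $\cl C(n_j,\cl S)$ with probability at most $1/16$.

By Hoeffding's inequality, it lies in more than $D/4$ of these sets with probability at most $e^{-2D(3/16)^2}\leq N^{-2}$. With probability at least $1-1/N$, this happens for no pixel. Averaging~\eqref{eq:isolate} then gives~\eqref{eq:sep} with $\kappa=1$. Since $D\bar n/K=\cl O(L^2)$, this proves (ii).

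\subsection{Deterministic moduli}

\emph{Construction.} Set $k:=\log_2K$, $b:=\log_2(2L)$ and
\begin{gather*}
\ell:=\lceil(kb^2)^{1/4}+2b\rceil,\quad w:=\lceil\ell^2/b\rceil,\quad P:=2^\ell,\\
\kappa:=\lceil k/(\ell-b)\rceil+1,\quad\gamma:=b/\ell\leq1/2 .
\end{gather*}
We first build a weak design as in~\cite{RRV}. It consists of sets $J_1,\dots,J_\kappa\subset[\ell]\times[w]$, each the graph of a map $[\ell]\to[w]$, such that
\begin{equation}\label{eq:design}
\ts\sum_{j<i}2^{|J_i\cap J_j|}\leq\kappa e^\gamma,\quad\forall i\in[\kappa].
\end{equation}
For a uniformly random graph $J_i$, each term has mean $(1+1/w)^\ell\leq e^\gamma$. The sets can therefore be chosen one after the other by exhaustive search.

For $z\in\{0,1\}^{[\ell]\times[w]}$, read the $\ell$ bits $z|_{J_i}$ as the index of one of the first $P$ admissible primes, denoted $\wp_i(z)$. Define
\[
m(i,z):=\lcm\{\wp_j(z'):\ j<i,\ z'=z\ \text{outside}\ J_i\},
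\]
with $m(1,z)=1$. This modulus does not depend on $z|_{J_i}$. By~\eqref{eq:design}, it has at most $\kappa e^\gamma$ prime factors. Our list consists of the moduli $\lcm(m(i,z),\wp)$, with repetitions, for all $i$, all $z$, and all $\wp$ among the first $P':=\lceil4PL\rceil$ admissible primes.

\emph{Size.} Every prime used has binary logarithm at most $\ell+\cl O(b)=\ell(1+\cl O(\gamma))$. Also $\kappa\leq k/(\ell(1-\gamma))+2$ and $D=\kappa2^{\ell w}P'$. Hence
\[
\log_2\bar n\leq k+\cl O(\gamma k+\ell),\qquad\log_2(\kappa D)=\cl O(\ell^3/b).
\]
Both $\gamma k+\ell$ and $\ell^3/b$ are $\cl O(k^{3/4}b^{1/2}+b^2)$. This gives $70\kappa D\bar n/K\leq A_{\rm det}$. All enumerations take time polynomial in $N$.

\emph{Separation.} Let $|\cl S|\leq K$ and $\bs v_{\cl S}\neq0$. Let $\bs X$ be a random pixel of $\cl S$ with law $|v_{\bs x}|/\|\bs v_{\cl S}\|_1$. Its entropy in bits satisfies $H(\bs X)\leq k$. For a modulus $m$, let $\cl S_m$ consist of the points $\bs x$ in the support of $\bs X$ such that
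\[
\bb P[\bs X=\bs x\mid h_m(\bs X)=h_m(\bs x)]>1/P .
\]

Let $\wp$ be uniform among the first $P$ admissible primes, and let $\bs x$ be a point of the support outside $\cl S_m$. The collision bound gives
\[
\E_\wp\,\bb P[h_\wp(\bs X)=h_\wp(\bs x)\mid h_m(\bs X)=h_m(\bs x)]\leq\tfrac{1+L}P\leq2^{b-\ell}.
\]
Jensen's inequality then implies
\begin{equation}\label{eq:entropy}
\E_\wp H\big(h_\wp(\bs X)\mid h_m(\bs X)\big)\geq(\ell-b)\,\bb P[\bs X\notin\cl S_m].
\end{equation}
The value $h_{m(i,z)}(\bs X)$ determines $h_{\wp_j(z)}(\bs X)$ for all $j<i$. By the chain rule, for every $z$,
\[
\ts k\geq\sum_{i=1}^\kappa H\big(h_{\wp_i(z)}(\bs X)\mid h_{m(i,z)}(\bs X)\big).
\]
For uniform $z$, the prime $\wp_i(z)$ is uniform and independent of $m(i,z)$. Averaging and using~\eqref{eq:entropy} gives
\[
k\geq\kappa(\ell-b)\,\E_{i,z}\bb P[\bs X\notin\cl S_{m(i,z)}].
\]
Since $k\leq(\kappa-1)(\ell-b)$, we obtain
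\begin{equation}\label{eq:heavy}
\E_{i,z}\|\bs v_{\cl S_{m(i,z)}}\|_1\geq\|\bs v_{\cl S}\|_1/\kappa .
\end{equation}

Now let $\wp$ be uniform among the first $P'$ admissible primes, and $n=\lcm(m,\wp)$. Each level set of $h_m$ contains fewer than $P$ points of $\cl S_m$. Any given pixel therefore belongs to $\cl C(n,\cl S_m)$ with probability at most $PL/P'\leq1/4$. By~\eqref{eq:isolate},
\[
\E_\wp\|\bs\Pi_n\bs v\|_1\geq\|\bs v_{\cl S_m}\|_1-\tfrac14\|\bs v\|_1 .
\]
Averaging over $m=m(i,z)$ and using~\eqref{eq:heavy} proves~\eqref{eq:sep}.\qed

\section{Proof of Theorem~\ref{thm:contrast}}\label{app:contrast}

Fix $\eta:=1/16$ and a small absolute constant $c_0\leq1/64$. Set $U:=c_0K^2/\mu^2$ for the first statement, and $U:=c_0K^2/\mu$ for the second. Taking the constant $C$ of the theorem large ensures $U\geq1$. We assume $T\leq\eta U/4$ and prove $R_1>1/2$.

Let $\bs X=(\bs X_1,\dots,\bs X_K)$ be independent uniform pixels, and let $\bs f\in\cl F_K$ be their empirical distribution. Write $S(\cdot;\bs\alpha_m)=w_ms_m$, where $s_m\geq0$ has mean one on $\cl G$. If $w_m=0$, take $s_m=1$. Then $s_m$ has variance at most $\mu$, and
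\[
\ts\lambda_m=w_m\rho_m,\qquad\rho_m:=\frac1K\sum_is_m(\bs X_i).
\]
Let $\bs Y$ collect the seed and the counts.

We compare the true experiment with an auxiliary one. It uses the same rules to choose $w_m$, $s_m$ and $\tilde{\bs f}$ from the data, but caps the exposures:
\[
\ts w'_m:=\min\big(w_m,\ U-\sum_{j<m}w'_j\big).
\]
Its counts have conditional means $w'_m\max(\rho_m,\frac12)$. Let $\bb Q$ be the resulting law of $(\bs X,\bs Y)$. Let $\bb Q_i$ be defined in the same way, with $s_m(\bs X_i)$ replaced by $1$ in $\rho_m$. Finally, define the \emph{dark exposure}
\[
\ts\Delta:=\sum_mw'_m\,1\{\rho_m<\frac12\}.
\]

\emph{Step 1: each emitter has little influence.} Under $\bb Q_i$, the pixel $\bs X_i$ is independent of $\bs Y$. We use the chain rule and $\KL(\cl P(a)\|\cl P(a'))\leq(a-a')^2/a'$ to get
\begin{equation}\label{eq:kl}
\begin{split}
\KL(\bb Q_i\|\bb Q)&\ts\leq\frac2{K^2}\,\E_{\bb Q_i}\sum_mw'_m(s_m(\bs X_i)-1)^2\\
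&\leq2U\mu/K^2=:\xi\leq2c_0 .
\end{split}
\end{equation}

\emph{Step 2: dark patterns are rare.} We claim that
\begin{equation}\label{eq:dark}
\bb Q[\Delta>\eta]\leq\eta .
\end{equation}

Consider first the second statement. The vectors $\bs a(\bs x):=(E_q(\bs x))_q$ have squared norm $Q$, and $\E\,\bs a(\bs X_i)\bs a(\bs X_i)^*=\Id$. By the matrix Chernoff inequality~\cite{Tropp}, $\frac1K\sum_i\bs a(\bs X_i)\bs a(\bs X_i)^*\succcurlyeq\frac12\Id$ except with probability $Qe^{-K/(8Q)}\leq\eta$. On this event, all $\rho_m\geq\frac12$ and $\Delta=0$.

For the first statement, dark patterns may exist, and we argue differently. Use as reference measure the product of the law of $\bs X$, the law of the seed and the counting measure on the counts. Let $G$ and $G_i$ be the square roots of the densities of $\bb Q$ and $\bb Q_i$. They are unit vectors in the associated $L^2$ space. Let $\E_i$ be the orthogonal projection that averages over $\bs X_i$. Since $G_i$ does not depend on $\bs X_i$,
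\[
\|G-\E_iG\|^2\leq\|G-G_i\|^2\leq\KL(\bb Q_i\|\bb Q)\leq\xi .
\]
The positive operator $\cl L:=\sum_i(\Id-\E_i)$ therefore satisfies $\langle G,\cl LG\rangle\leq K\xi$. Let $G_0$ be the projection of $G$ on the eigenspaces of $\cl L$ with eigenvalue at most $t:=K\xi/\eta^2$. Then
\begin{equation}\label{eq:trunc}
\|G-G_0\|\leq\eta .
\end{equation}

Fix $\bs Y$ and $m$, so that $s_m$ is a fixed function. Put $\tau:=1/(7\mu)$ and $\phi:=e^{-\tau s_m}\in(0,1]$. The mean of $\phi$ on $\cl G$ satisfies
\[
\bar\phi\leq1-\tau+\tfrac12\tau^2(1+\mu)\leq1-\tfrac67\tau .
\]
On functions of one pixel, let $\cl R:=\frac18\Id+\frac78\E$, and view $\phi$ as a multiplication operator. The operator $\phi^{1/2}\,\E\,\phi^{1/2}$ has rank one and norm $\bar\phi$. In operator norm,
\[
\|\cl R^{1/2}\phi\,\cl R^{1/2}\|=\|\phi^{1/2}\cl R\,\phi^{1/2}\|\leq\tfrac18+\tfrac78\bar\phi\leq1-\tfrac34\tau .
\]
Since $\cl R^{\otimes K}=8^{-\cl L}$, taking tensor powers gives
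\[
\ts\prod_i\phi(\bs X_i)\preccurlyeq e^{-3\tau K/4}\,8^{\cl L}.
\]
Moreover, $1\{\rho_m<\frac12\}\leq e^{\tau K/2}\prod_i\phi(\bs X_i)$. Averaging over uniform $\bs X$ at fixed $\bs Y$, we find
\[
\E_{\bs X}\big[G_0^2\,1\{\rho_m<\tfrac12\}\big]\leq8^te^{-K/(28\mu)}\,\E_{\bs X}G_0^2 .
\]
We have $t=2c_0K/(\eta^2\mu)$, so $8^t\leq e^{K/(56\mu)}$ when $c_0$ is small. The $w'_m$ depend only on $\bs Y$ and sum to at most $U$. Multiplying by $w'_m$, summing and integrating gives
\[
\ts\int G_0^2\,\Delta\leq c_0(K/\mu)^2e^{-K/(56\mu)}\leq\eta^3 .
\]
The last inequality holds for a small absolute $c_0$, because $z^2e^{-z/56}$ is bounded on $\bb R_+$. Thus $\|G_01\{\Delta>\eta\}\|\leq\eta$. With~\eqref{eq:trunc}, this yields $\bb Q[\Delta>\eta]\leq4\eta^2\leq\eta$ and proves~\eqref{eq:dark}.

\emph{Step 3: the two experiments are close.} Write each auxiliary count as the sum of a $\cl P(w'_m\rho_m)$ count and an independent \emph{spurious} count of mean $w'_m(\frac12-\rho_m)_+$. Couple the true and auxiliary experiments with the same $\bs X$ and seed, so that they agree until a spurious photon occurs or $w'_m<w_m$. They can differ in three ways.

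First, $\Delta>\eta$, which has probability at most $\eta$.

Second, $\Delta\leq\eta$ and a spurious photon occurs. The partial sum of $\Delta$ up to exposure $m$ is determined by $\bs X$ and the past. The exposures at which this partial sum is at most $\eta$ therefore produce at most $\eta/2$ spurious photons on average. So this case has probability at most $\eta$.

Third, $\Delta\leq\eta$, no spurious photon occurs, and the cap is active at some exposure. Up to and including the first such exposure, both experiments use the same $s_m$, and the $w'_m$ sum to $U$. The true experiment then has $\sum_m\lambda_m\geq(U-\eta)/2\geq U/4$. By Markov's inequality, this has probability at most $4T/U\leq\eta$.

The true law of $(\bs X,\bs Y)$ is thus within $3\eta$ of $\bb Q$ in total variation.

\emph{Step 4: the emitters are missed.} Define
\[
\Psi_i:=\min(1,K|\tilde f_{\bs X_i}|)\,1\{\|\tilde{\bs f}\|_1\leq2\}.
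\]
We have $\|\tilde{\bs f}-\bs f\|_1\geq1-\frac1K\sum_i\Psi_i$. This is clear if $\|\tilde{\bs f}\|_1>2$. Otherwise it follows from $\sum_{\bs x}\min(f_{\bs x},|\tilde f_{\bs x}|)\leq\frac1K\sum_i\Psi_i$.

Under $\bb Q_i$, independence gives $\E\Psi_i\leq2K/N\leq1/8$. By~\eqref{eq:kl} and Pinsker's inequality, $\bb Q_i$ is within $\sqrt{c_0}\leq1/8$ of $\bb Q$ in total variation. With Step~3,
\[
R_1\geq1-\tfrac18-\tfrac18-3\eta=\tfrac9{16}>\tfrac12 .
\]
This completes the proof.\qed

\section{Proof of Proposition~\ref{prop:speckle}}\label{app:speckle}

Take $\alpha_{m,q}=e(\vartheta_{m,q})/\sqrt Q$ with independent uniform phases, and put $s_m:=S(\cdot;\bs\alpha_m)$. Then $\E s_m(\bs x)=1$ and $\E s_m(\bs x)^4\leq24$. The covariance matrix of $s_m$ has entries
\[
\ts C_{\bs x\bs x'}=Q^{-2}\sum_{j\neq k}e\big((\bs p_j-\bs p_k)^\top(\bs x-\bs x')\big).
\]
By hypothesis, $\bs v^\top\bs C\bs v\geq\frac14\|\bs v\|^2$ for $2K$-sparse $\bs v$. The variables $y_m(s_m(\bs x)-1)$ have mean $(\bs C\bs f)_{\bs x}$. Their second moment is $\E(\lambda_m+\lambda_m^2)(s_m(\bs x)-1)^2$, which is bounded by an absolute constant since $\E\lambda_m^4\leq24$.

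Let $J:=\lceil\log_2N\rceil$. If $T<J$, the zero estimate suffices. Otherwise form $J$ groups of $\lfloor T/J\rfloor$ exposures, and let $z_{\bs x}$ be the median of the group averages of these variables. Each average has variance at most $\sigma^2:=CJ/T$. Chebyshev's inequality and a union bound give, for $u\geq4$,
\[
\bb P[\|\bs z-\bs C\bs f\|_\infty>u\sigma]\leq N2^Ju^{-J}\leq(4/u)^J .
\]
Hence $\E\|\bs z-\bs C\bs f\|_\infty\leq C\sigma$. Let $\tilde{\bs f}$ minimize $\|\bs z-\bs C\bs g\|_\infty$ over $\bs g\in\cl F_K$, and put $\bs v:=\tilde{\bs f}-\bs f$. Then
\[
\|\bs v\|_1^2/(8K)\leq\bs v^\top\bs C\bs v\leq2\|\bs v\|_1\|\bs z-\bs C\bs f\|_\infty .
\]
Taking expectations after dividing by $\|\bs v\|_1$ proves the claim.\qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

The pattern $S(\cdot;\bs\alpha)^d$ is a one-photon pattern of the $Q^d$-mode imager with fields $E_{q_1}\cdots E_{q_d}$ and sketching vector $\bs\alpha^{\otimes d}$. Theorem~\ref{thm:lower} therefore gives the lower bound.

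For the upper bound, let $t_1,\dots,t_{Q_0}\in\bb Z_n$. A repeated value is implemented by one core whose amplitude is multiplied by the number of repetitions. Let $r(s)$ count the $2d$-tuples of indices with
\[
t_{j_1}+\dots+t_{j_d}-t_{j_{d+1}}-\dots-t_{j_{2d}}=s .
\]
Then $|\sum_j\chi_{t_j}|^{2d}=\sum_sr(s)\chi_s$. Lemma~\ref{lem:raster} and its proof remain valid with this $r$, once the exponent $1/2$ in the amplitudes is replaced by $1/(2d)$. It remains to replace Lemma~\ref{lem:ruler}.

Let $B:=\lceil\log_2(4n)\rceil$, and let $a$ be an integer with $a^{2d}\geq8n$. Draw $Q_0=2dBa$ independent uniform elements of $\bb Z_n$. Arrange them in $B$ groups, each made of $2d$ parts of size $a$. Within a group, consider the $a^{2d}$ signed sums that take their $i$-th term from the $i$-th part. They are uniform and pairwise independent. By Chebyshev's inequality, at least $a^{2d}/(2n)$ of them equal a given $s$ with probability at least $1/2$. The groups are independent, so with probability at least $1-n2^{-B}\geq3/4$,
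\[
r(s)\geq a^{2d}/(2n)\quad\text{for all }s .
\]

For $u\neq0$, the $\chi_{t_j}(u)$ are independent, bounded and centered. Thus
\[
\ts\E r(0)=\frac1n\sum_u\E\big|\sum_j\chi_{t_j}(u)\big|^{2d}\leq Q_0^{2d}/n+C'_dQ_0^d ,
\]
where primed constants depend only on $d$. With probability at least $1/2$, $r(0)$ is at most twice this bound. Some draw therefore satisfies
\[
\max_s r(0)/r(s)\leq C''_dB^{2d}\max(1,n/Q_0^d).
\]

Use the moduli of Prop.~\ref{prop:sep}(i), with $a=\lfloor Q/(2dBD)\rfloor$ for each of them. We have $D\leq A_{\rm det}$, $\bar n\leq A_{\rm det}K$ and $B=\cl O(\log N)\leq\cl O(A_{\rm det})$. For large $C_d$, the condition $Q^d\geq A_{\rm det}^{C_d}\sqrt K$ ensures $a^{2d}\geq8n$ and $Q/(2D)\leq Q_0\leq Q/D$. In the proof of Thm.~\ref{thm:upper}, the bound on the noise becomes
\[
\E\zeta\leq A_{\rm det}^{C'''_d}\sqrt{T_\star(K,Q^d)/T}.
\]
The rest of that proof is unchanged, and gives the result for large enough $C_d$.\qed

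\end{document}
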